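# The Cost of State-Splitting in First-Order Single Layer Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A first-order Single Layer Recurrent Neural Network (SLRNN) with hard-limiting neurons and feedforward output layers can implement any finite-state recognizer, provided that states may be split. For $n$ states and $m$ input symbols, the standard construction uses $nm$ state vectors. We show that $O(n\sqrt{m\log m})$ state vectors always suffice, and that $\Omega(n\sqrt m)$ are necessary in the worst case when $m\le n^2$. In this range the optimal splitting factor is therefore $\sqrt m$, up to a factor of $O(\sqrt{\log m})$. We also find the exact worst case for binary alphabets, $\lfloor 3n/2\rfloor$, and for unrestricted alphabets, $n^2-n+1$. All networks read one symbol per time step. The constructions use one-hot inputs, while the lower bounds hold for any fixed input encoding and any number of neurons.

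## 1 Introduction

Finite automata are a standard test of the representational abilities of recurrent networks. Goudreau, Giles, Chakradhar and Chen [8] showed that a second-order SLRNN can implement any recognizer with one vector per state, and that a first-order SLRNN cannot. Even when it is augmented with output layers, a first-order SLRNN needs three state vectors for the two-state parity recognizer. One state must be *split* into equivalent copies. Three is nevertheless fewer than the four required by Minsky's construction [12]. This paper asks how much splitting is needed in general.

A recognizer has a set $Q$ of $n\ge2$ states, an alphabet $\Sigma$ of $m\ge2$ symbols, a transition function $\delta:Q\times\Sigma\to Q$, a starting state $q_0$, and a set $F$ of accepting states. Each symbol $a$ is presented to the network as a fixed real vector $\mathbf I_a$. A first-order SLRNN with $N$ neurons starts from a vector $\mathbf y^0\in\{0,1\}^N$. On reading the symbol $a_t$ it computes

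$$\mathbf y^t=g(\mathbf W_S\,\mathbf y^{t-1}+\mathbf W_I\,\mathbf I_{a_t}).\tag{1}$$

The weights are real. The hard limiter $g$ acts on each coordinate, with $g(x)=1$ for $x>0$ and $g(x)=0$ otherwise. A bias can be included as a constant input. In the *augmented* architecture, an arbitrary function of $\mathbf y^t$ decides whether $a_1\cdots a_t$ is accepted.

The *state vectors* of the network are the vectors reachable from $\mathbf y^0$, including $\mathbf y^0$ itself. For a recognizer $A$, let $\sigma(A)$ be the least number of state vectors in an augmented first-order SLRNN that accepts the same strings. Let $\sigma(n,m)$ be the maximum of $\sigma(A)$ over recognizers with $n$ states and $m$ symbols. The ratio $\sigma(n,m)/n$ is the worst-case *splitting factor*. Logarithms are to base 2.

Minsky's construction records the last symbol together with a state, and so uses about $nm$ vectors. This full splitting also underlies the later first-order encodings of Kremer [11], Alquézar and Sanfeliu [3], Carrasco et al. [4], and Svete and Cotterell [14]. Another line of work minimizes the number of neurons, allowing delays or several layers. For binary alphabets, Alon, Dewdney and Ott [1] use $O(n^{3/4})$ neurons, and Horne and Hush [9] and Indyk [10] use $O(\sqrt n)$. Those results do not determine how many state vectors are needed. We know of no earlier upper bound on $\sigma(n,m)$ that is $o(nm)$ when $m\le n$, and of no earlier lower bound that makes the splitting factor unbounded.

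We show that, for all $n,m\ge2$,

$$\frac n9\min\Big\{\sqrt m,\ \frac n8\Big\}\ \le\ \sigma(n,m)\ \le\ \min\Big\{8n\sqrt{m\log m},\ n^2-n+1\Big\}.\tag{2}$$

For example, a recognizer with $n$ states and $n$ symbols needs $n^{3/2+o(1)}$ state vectors in the worst case, where full splitting uses $n^2$. Our constructions need at most twice as many recurrent neurons as the stated number of vectors, and only one output neuron. For $m\ge n^2$, Equation 2 gives $\sigma(n,m)=\Theta(n^2)$.

We also show that $\sigma(n,m)=n^2-n+1$ for $m\ge n^n$, and that $\sigma(n,2)=\lfloor3n/2\rfloor$. At $n=2$, both formulas give the three vectors found for parity in [8].

## 2 Splitting Factors for Finite-State Recognizers

We first show that a splitting factor of order $\sqrt m$ can be necessary, and then that a factor of order $\sqrt{m\log m}$ is always sufficient.

We regard $Q\times\Sigma$ as a table with one row per state and one column per symbol. Its elements are called *cells*. A set of cells is *additive* if it has the form

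$$X=\{(q,a):\alpha(q)+\beta(a)>0\}\tag{3}$$

for real functions $\alpha$ and $\beta$.

A set $X$ is additive whenever its rows $\{a:(q,a)\in X\}$ form a chain under inclusion. To see this, number the distinct rows $1,\dots,r$ in increasing order, and let $\alpha(q)$ be the number of row $q$. Let $1-\beta(a)$ be the least number of a row containing $a$, or $r+1$ if there is none.

### 2.1 A Lower Bound

A *code table* for a recognizer is a map $v:Q\times\Sigma\to\{0,1\}^N$, for some $N$, with two properties:

1. For each coordinate $i$, the set of cells with $v_i(q,a)=1$ is additive.
2. There is a map $\pi$ from the values of $v$ to $Q$ such that $\pi(v(q,a))=\delta(q,a)$.

The *size* of the table is the number of its distinct values.

**Lemma 1** *A minimal recognizer $A$ has a code table of size at most $\sigma(A)$.*

**Proof.** Take a network with $\sigma(A)$ state vectors. If two strings lead to the same vector, the network treats all their continuations alike. By minimality, they lead to the same state of $A$. Hence each state vector $\mathbf u$ determines a state $\pi(\mathbf u)$.

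Every state $q$ is reachable, so we can choose a state vector $\mathbf S_q$ with $\pi(\mathbf S_q)=q$. Put $v(q,a)=g(\mathbf W_S\mathbf S_q+\mathbf W_I\mathbf I_a)$. This is a state vector, and it determines the state $\delta(q,a)$. Coordinate $i$ satisfies Equation 3 with $\alpha(q)=(\mathbf W_S\mathbf S_q)_i$ and $\beta(a)=(\mathbf W_I\mathbf I_a)_i$. ∎

Counting networks would give a bound that depends on the number of neurons. We instead count row and column statistics. An additive set is determined by its row and column sums. This classical fact is due, in various forms, to Ryser [13], Chow [5], and Fishburn et al. [6]. The next lemma applies it to all neurons at once.

**Lemma 2** *Restrict a code table to any set of columns. Number its distinct values $\mathbf u_1,\dots,\mathbf u_r$, and let $f(q,a)$ be the number of $v(q,a)$. Suppose that $f'$ is an array in which every number occurs as often as in $f$, in each row and in each column. Then $f'=f$.*

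**Proof.** Fix a coordinate $i$. Let $X$ be the set of cells at which $\mathbf u_{f(q,a)}$ has a 1 in coordinate $i$, and define $X'$ in the same way from $f'$. The set $X$ has the form of Equation 3.

The sets $X$ and $X'$ have equally many cells in each row and in each column. Thus $\alpha(q)+\beta(a)$ has the same sum over both. Cancelling the common cells gives

$$\sum_{X\setminus X'}\big(\alpha(q)+\beta(a)\big)=\sum_{X'\setminus X}\big(\alpha(q)+\beta(a)\big).\tag{4}$$

Every term on the left is positive, and no term on the right is positive. Hence $X\subseteq X'$, and $X=X'$ because their sizes agree. This holds for every $i$, so $\mathbf u_{f(q,a)}=\mathbf u_{f'(q,a)}$ at every cell. ∎

Call a recognizer *cyclic* if $Q=\{0,\dots,n-1\}$, $q_0=0$, $F=\{0\}$, and one designated symbol acts as $q\mapsto q+1\bmod n$. Repetitions of that symbol reach all states and distinguish all pairs of states, so a cyclic recognizer is minimal. There are $n^{nk}$ cyclic recognizers with $k$ further symbols.

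**Theorem 1** *Let $64\le k\le n^2/64$. All but a fraction $2^{-nk}$ of the cyclic recognizers with $n$ states and $k+1$ symbols need more than $n\sqrt k/8$ state vectors. Consequently, the lower bound in Equation 2 holds for all $n,m\ge2$.*

**Proof.** Put $V=\lfloor n\sqrt k/8\rfloor$. The assumptions on $k$ imply

$$n\le V,\qquad k\le V,\qquad V\le nk/64.$$

Suppose that $\sigma(A)\le V$. Restrict the code table of Lemma 1 to the $k$ undesignated columns. Number its values so that the corresponding states are in nondecreasing order. The transitions in these columns can then be written as $\pi\circ f$, where $f$ takes values in $\{1,\dots,V\}$ and $\pi:\{1,\dots,V\}\to Q$ is nondecreasing. Unused numbers are sent to $n-1$.

By Lemma 2, the recognizer $A$ is determined by $\pi$ and by the frequencies of the numbers in each row and column of $f$. The number of possibilities for these data is at most

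$$\begin{aligned}
\binom{V+k-1}{k}&\le(2eV/k)^k &&\text{for each of the $n$ rows,}\\
\binom{V+n-1}{n}&\le(2eV/n)^n &&\text{for each of the $k$ columns,}\\
\binom{V+n-1}{n-1}&\le2^{2V}\le2^{nk/32} &&\text{for $\pi$.}
\end{aligned}$$

The number of cyclic recognizers with $\sigma(A)\le V$ is therefore at most

$$\Big(2^{1/32}\,\frac{4e^2V^2}{nk}\Big)^{nk}\le\Big(2^{1/32}\,\frac{e^2}{16}\,n\Big)^{nk}<\Big(\frac n2\Big)^{nk}.\tag{5}$$

This proves the first statement.

If $m\le64$ or $n<64$, the lower bound in Equation 2 is less than $n$, and a minimal recognizer needs at least $n$ vectors. Otherwise take $k=\min\{m-1,\lfloor n^2/64\rfloor\}$. Then $k\ge64$ and $k\ge\frac{64}{65}\min\{m,n^2/64\}$. Apply the first statement, and add arbitrary symbols until there are $m$. Adding symbols cannot decrease $\sigma$. Since $\frac18\sqrt{64/65}>\frac19$, the bound follows. ∎

All lower bounds in this paper are bounds on the size of code tables, so they also apply to sigmoid networks in the following sense. Replace $g$ by any nondecreasing function. Divide the range of each neuron into finitely many intervals, as in the extraction method of Giles et al. [7]. Suppose that the box containing $\mathbf y^t$ determines the state of the minimal recognizer.

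Choose representatives $\mathbf S_q$ as in Lemma 1. For each neuron and each cut between intervals, record whether the next output lies above the cut. On a finite table, each such bit defines an additive set, and together the bits identify the box. The number of boxes visited is therefore at least the size of a code table.

### 2.2 A Construction

All our networks are built from partitions of the transition table. A *layered partition* is a finite collection of disjoint, possibly empty *classes* of cells that cover $Q\times\Sigma$. Each class $C$ has a label $\pi(C)\in Q$ and an integer level $\ell(C)$. Write $B_d$ for the union of all classes of level less than $d$. We require that:

1. $\delta(q,a)=\pi(C)$ for every $(q,a)\in C$, and some class has label $q_0$.
2. For every class $C$, both $B_{\ell(C)}$ and $B_{\ell(C)}\cup C$ are additive.

**Lemma 3** *A recognizer that has a layered partition with $V$ classes is implemented by an augmented first-order SLRNN with at most $V$ state vectors. The network has one-hot inputs, at most $2V$ recurrent neurons, and one output neuron.*

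**Proof.** Use a neuron $y_C$ for each class $C$, and associate with it the additive set $B_{\ell(C)}\cup C$. Use a neuron $z_d$ for each level $d$ that occurs, and associate with it the set $B_d$.

For each class $D$, define a vector $\mathbf S_D$ as follows. It has $y_C=1$ exactly when $\ell(D)<\ell(C)$ or $D=C$. It has $z_d=1$ exactly when $\ell(D)<d$. Two facts are immediate:

- A cell of $D$ lies in the set associated with a neuron exactly when that neuron is 1 in $\mathbf S_D$.
- The difference $y_C-z_{\ell(C)}$ is 1 at $\mathbf S_C$ and 0 at $\mathbf S_D$ for every $D\ne C$.

Let $x_a$ be the input line of symbol $a$. A neuron whose set is given by $\alpha$ and $\beta$ in Equation 3 is assigned the update

$$g\Big(\sum_C\alpha(\pi(C))\,\big(y_C-z_{\ell(C)}\big)+\sum_a\beta(a)\,x_a\Big).\tag{6}$$

This has the form of Equation 1. In state $\mathbf S_D$ with input $a$, it equals $g(\alpha(\pi(D))+\beta(a))$ by the second fact. By the first fact, the network moves to $\mathbf S_{D'}$, where $D'$ is the class containing the cell $(\pi(D),a)$. The label of $D'$ is $\delta(\pi(D),a)$.

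Start the network at a class with label $q_0$. The label of the current vector is then always the state of the recognizer. The output neuron computes $g\big(\sum_{C:\pi(C)\in F}(y_C-z_{\ell(C)})\big)$. ∎

It remains to find a layered partition with few classes. We cut the table into $K\times K$ blocks and use the antidiagonals as levels. A class takes one rectangle from each block on an antidiagonal. Together with the earlier antidiagonals, these rectangles form a staircase, which a single neuron can recognize. Figure 1 shows an example. The idea of merging many cells whose cross positions have been handled separately was suggested by the induced-matching decompositions of Alon, Moitra and Sudakov [2], although we use none of their results.

$$\begin{array}{|c|c|c|}\hline 2&3&4\\\hline 3&4&5\\\hline 4&5&6\\\hline\end{array}
\qquad\qquad
\begin{array}{|c|c|c|}\hline \text{all}&\text{all}&R_1\times T_3\\\hline \text{all}&R_2\times T_2&\text{none}\\\hline R_3\times T_1&\text{none}&\text{none}\\\hline\end{array}$$

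*Figure 1: The levels of the blocks for $K=3$, and the cells on which the neuron of one class of level 4 fires.*

**Theorem 2** *Every recognizer with $n$ states and $m\ge2$ symbols is implemented by an augmented first-order SLRNN with one-hot inputs and at most $8n\sqrt{m\log m}$ state vectors. The network has at most $16n\sqrt{m\log m}$ recurrent neurons and one output neuron.*

**Proof.** Fix an integer $K\ge1$ and maps $i:Q\to\{1,\dots,K\}$ and $j:\Sigma\to\{1,\dots,K\}$. Block $(r,s)$ consists of the cells with $i(q)=r$ and $j(a)=s$. For each state $p$, let $E_p$ be the set of cells with $\delta(q,a)=p$. A *matching* is a set of cells no two of which share a row or a column. Let $\nu_p$ be the largest size of a matching that is contained in $E_p$ and in a single block.

*The classes.* By König's theorem, the cells of $E_p$ in any one block are covered by at most $\nu_p$ rows and columns. Assign each of these cells to one line that covers it. This partitions them into $\nu_p$ pieces, some possibly empty. Each piece lies in one row or one column, so it is a rectangle. Number the pieces in each block from 1 to $\nu_p$.

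For $p\in Q$, $2\le d\le2K$ and $1\le h\le\nu_p$, let $C(p,d,h)$ be the union of the $h$-th pieces of $E_p$ over all blocks $(r,s)$ with $r+s=d$. Give this class label $p$ and level $d$. Add one empty class with label $q_0$ and level 2. The number of classes is

$$V=(2K-1)\sum_p\nu_p+1\le2K\sum_p\nu_p.\tag{7}$$

*Additivity.* The set $B_d$ consists of the cells with $d-i(q)-j(a)>0$, so it is additive.

Let $C$ be a class of level $d$. Write its piece in block $(r,d-r)$ as $R_r\times T_{d-r}$, where $R_r\subseteq i^{-1}(r)$ and $T_{d-r}\subseteq j^{-1}(d-r)$. Let $\rho$ be the indicator function of the union of the sets $R_r$, and let $\tau$ be that of the union of the sets $T_s$. Consider

$$2\big(d-i(q)-j(a)\big)+\rho(q)+\tau(a)-1.\tag{8}$$

This is a function of $q$ plus a function of $a$. It is at least 1 when $i(q)+j(a)<d$, and at most $-1$ when $i(q)+j(a)>d$. In block $(r,d-r)$ it is positive exactly when $\rho(q)=\tau(a)=1$, that is, on $R_r\times T_{d-r}$. Hence it is positive exactly on $B_d\cup C$, and the classes form a layered partition.

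*The choice of blocks.* Choose all values of $i$ and $j$ independently and uniformly. A fixed matching of $t$ cells lies in a fixed block with probability $K^{-2t}$. A matching of size $\nu_p$ contains $2^{\nu_p}$ matchings, counting the empty one. Thus $2^{\nu_p}$ is at most the sum, over all blocks, of the number of matchings of $E_p$ in the block. It follows that

$$\mathbb E\,2^{\nu_p}\le K^2\sum_{t\ge0}\binom{|E_p|}{t}K^{-2t}\le K^2\exp\big(|E_p|/K^2\big).\tag{9}$$

By Jensen's inequality, $\mathbb E\,\nu_p\le2\log K+|E_p|K^{-2}\log e$. Since $\sum_p|E_p|=nm$, Equation 7 shows that some choice of $i$ and $j$ has

$$V\le4nK\log K+\frac{2nm\log e}{K}.\tag{10}$$

Take $K=\lfloor\sqrt{m/\log m}\rfloor$. Then $K\ge\frac12\sqrt{m/\log m}$ and $2\log K\le\log m$. Therefore

$$V\le(2+4\log e)\,n\sqrt{m\log m}<8n\sqrt{m\log m}.$$

Lemma 3 completes the proof. ∎

## 3 Exact Bounds for Unrestricted and Binary Alphabets

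The parity example of [8] can be extended to $n$ states in two ways. We can allow every possible action of a symbol, or we can keep the alphabet binary. In both cases the worst case can be found exactly.

### 3.1 Unrestricted Alphabets

Storing the previous state together with the current one gives about $n^2$ vectors for any alphabet. We show that exactly $n-1$ of these $n^2$ vectors can be saved in the worst case. The *full recognizer* is the cyclic recognizer whose symbols are all $n^n$ maps $a:Q\to Q$, with $\delta(q,a)=a(q)$.

**Theorem 3** *Every recognizer with $n$ states is implemented, with one-hot inputs, using at most $n^2-n+1$ state vectors. The full recognizer needs this many. Hence $\sigma(n,m)=n^2-n+1$ for all $m\ge n^n$.*

**Proof.** For the upper bound, let $Q=\{0,\dots,n-1\}$. Let $\ell(q,a)$ be the unique integer that is congruent to $\delta(q,a)$ modulo $n$ and satisfies

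$$q(n-1)\le\ell(q,a)\le(q+1)(n-1).\tag{11}$$

For $0\le t\le n(n-1)$, the cells with $\ell(q,a)=t$ form a class with level $t$ and label $t\bmod n$. Every label occurs.

If $q<q'$, then $\ell(q,a)\le\ell(q',a')$ for all $a$ and $a'$. So if row $q'$ of a set $B_t$ is nonempty, row $q$ is full. The rows of $B_t$ therefore form a chain, and $B_t$ is additive. Adding the class of level $t$ to $B_t$ gives $B_{t+1}$. Lemma 3 now applies with $n^2-n+1$ classes.

For the lower bound, fix a code table $v$ for the full recognizer. Let $H$ be a set of values of $v$, and let $P\subseteq Q$. We say that a map $b:P\to Q$ *escapes* $H$ if, for every symbol $a$ that extends $b$, there is a $p\in P$ with $v(p,a)\notin H$.

*Claim.* Let $H$ be nonempty, and let $L_p\subseteq Q$, for $p\in P$, be nonempty lists such that

$$\sum_{p\in P}\big(|L_p|-1\big)\ge|H|.\tag{12}$$

Then some map $b$ with $b(p)\in L_p$ for all $p\in P$ escapes $H$.

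We use induction on $|H|$. If $H=\{\mathbf u\}$, some list $L_p$ has at least two elements. Choose $b(p)\ne\pi(\mathbf u)$ from it, and choose the other values from their lists arbitrarily. Every extension $a$ has $\pi(v(p,a))=b(p)$, so $v(p,a)\ne\mathbf u$.

If $|H|\ge2$, some coordinate $i$ is not constant on $H$. It divides $H$ into nonempty sets $H_0$ and $H_1$ according to its value. Let $\alpha$ be the row function of this coordinate in Equation 3. List $P$ as $p_1,\dots,p_r$ in nondecreasing order of $\alpha$. For every symbol $a$ we then have

$$v_i(p_1,a)\le v_i(p_2,a)\le\dots\le v_i(p_r,a).\tag{13}$$

Put $c_h=|L_{p_h}|-1$. Let $j$ be the least index with $c_1+\dots+c_j\ge|H_0|$, and put $s=|H_0|-(c_1+\dots+c_{j-1})$. Then $1\le s\le c_j$.

Call $x\in L_{p_j}$ *left-bad* if no choice from the lists of $p_1,\dots,p_j$ with value $x$ at $p_j$ escapes $H_0$. At most $s$ elements are left-bad. Otherwise we could use $s+1$ of them as the list of $p_j$. Equation 12 would then hold for $p_1,\dots,p_j$ and $H_0$, contradicting the induction hypothesis.

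Call $x\in L_{p_j}$ *right-bad* if no choice from the lists of $p_j,\dots,p_r$ with value $x$ at $p_j$ escapes $H_1$. We have

$$(c_j-s)+c_{j+1}+\dots+c_r\ge|H|-|H_0|=|H_1|.$$

The same argument therefore shows that at most $c_j-s$ elements are right-bad.

Since $|L_{p_j}|=c_j+1$, some $x$ is neither left-bad nor right-bad. Take the two escaping choices for this $x$. They agree at $p_j$, so they combine into a map $b$ on $P$.

Suppose that a symbol $a$ extends $b$ and has $v(p,a)\in H$ for all $p\in P$. If $v_i(p_j,a)=0$, Equation 13 puts $v(p_1,a),\dots,v(p_j,a)$ in $H_0$. If $v_i(p_j,a)=1$, it puts $v(p_j,a),\dots,v(p_r,a)$ in $H_1$. Each case contradicts one of the two choices. This proves the claim.

Now let $H$ be the set of all values of $v$, let $P=Q$, and let every list be $Q$. Every map $b:Q\to Q$ is itself a symbol, so none escapes $H$. Equation 12 must therefore fail, which means that $|H|>n(n-1)$. Lemma 1 gives the lower bound. ∎

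### 3.2 Binary Alphabets

For two symbols, full splitting doubles every state. We show that it is always enough to split half of the states, and that this can be necessary.

**Theorem 4** *For every $n\ge2$, $\sigma(n,2)=\lfloor3n/2\rfloor$.*

**Proof.** Let $\Sigma=\{0,1\}$. Form a directed graph on $Q$ with an arc from $\delta(q,0)$ to $\delta(q,1)$ for each $q$ at which these states differ. There are at most $n$ arcs and no loops. While a directed cycle remains, delete one of its vertices. Each deletion removes at least two arcs, so the set $Z$ of deleted vertices has at most $\lfloor n/2\rfloor$ elements.

For $p\notin Z$, all cells leading to $p$ form one class. For $p\in Z$, they form two classes, one in each column. Empty classes are kept. Assign consecutive levels to the classes in the following order:

1. the column-0 classes of the states in $Z$;
2. the classes of the states outside $Z$, in topological order;
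3. the column-1 classes of the states in $Z$.

For every $q$, the level of the cell $(q,0)$ is at most that of $(q,1)$. Each row of each set $B_d$ is therefore $\emptyset$, $\{0\}$ or $\{0,1\}$, so $B_d$ is additive. Since each level has one class, this is a layered partition. Lemma 3 gives at most $n+\lfloor n/2\rfloor$ state vectors.

For the lower bound, let $\theta$ exchange the states $2h$ and $2h+1$ for $0\le h<\lfloor n/2\rfloor$, and fix the remaining state if $n$ is odd. Take the cyclic recognizer with $\delta(q,0)=q+1$ and $\delta(q,1)=\theta(q+1)$, with addition modulo $n$. In any code table, every state corresponds to at least one value, because every state occurs in column 0.

Consider an exchanged pair $p,p'$, and put $q=p-1$ and $q'=p'-1$. The cells $(q,0)$ and $(q',1)$ lead to $p$. The cells $(q,1)$ and $(q',0)$ lead to $p'$. We now use the parity argument of [8]. If $p$ and $p'$ each had only one value, a coordinate distinguishing those values would give an additive set that contains one of these pairs of cells and avoids the other. This is impossible, because $\alpha+\beta$ has the same sum over both pairs.

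Each exchanged pair thus accounts for at least three values. The table has size at least $n+\lfloor n/2\rfloor$, and Lemma 1 completes the proof. ∎

## 4 Conclusion

We have bounded the amount of state-splitting that an augmented first-order SLRNN needs. For $m\le n^2$, the worst-case splitting factor lies between a constant multiple of $\sqrt m$ and $8\sqrt{m\log m}$. Full splitting is therefore far from optimal for large alphabets, but no constant factor is enough for all recognizers. For binary alphabets the worst case is exactly $\lfloor3n/2\rfloor$ state vectors, and for unrestricted alphabets it is exactly $n^2-n+1$. A second-order SLRNN needs only $n$ in every case.

We have not closed the factor of $\sqrt{\log m}$ between Theorems 1 and 2. It enters the construction because the number of classes for a state is set by the most crowded block. Whether every recognizer can be implemented with $O(n\sqrt m)$ state vectors remains open.
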